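# A Short Proof of the Solvability of Ordered Variational Inequalities in Banach Lattices

Claude

*Autonomous unpublished manuscript*

Li and Wen used the Fan-KKM theorem to show that an ordered variational inequality on a closed convex subset of a Banach lattice is solvable, provided that its mapping is continuous and linearly order comparable and that one of the inequalities defines a compact set. We give a short direct proof under the same hypotheses. It applies Brouwer's fixed point theorem to one explicit mapping, modeled on that of Nash, and needs no KKM theory.

## 1. Introduction

Let $C$ be a nonempty convex set in a real Banach space $X$, and let $f$ map $C$ into the dual space $X'$. The classical variational inequality asks for a point $x^*\in C$ with

$$\langle f(x^*),y-x^*\rangle\ge 0,\quad \forall y\in C. \tag{1}$$

Now let $X$ and $(U;\succcurlyeq)$ be Banach lattices, and let $f$ take values in the space $L(X,U)$ of bounded linear operators. The counterpart of (1) is the ordered variational inequality

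$$f(x^*)(y-x^*)\succcurlyeq 0,\quad \forall y\in C. \tag{2}$$

In 1966, Hartman and Stampacchia [1] solved (1) for continuous $f$ on a compact convex subset of $\mathbb R^n$. In 2013, Li and Wen [2] introduced (2) and proved the existence theorem [2, Theorem 10] that is restated below as Theorem 4. Xie, Li, and Yang [3] related (2) to vector variational inequalities and obtained further solvability results from fixed point theorems. Li [4] treated split versions of (2), assuming order monotonicity in place of continuity.

The simplest earlier proof of Theorem 4 known to us is the original one. It attaches a set-valued mapping to (2), checks that its values are closed, and shows by contradiction that it is a KKM mapping. It then invokes Fan's infinite-dimensional extension [5] of the Knaster-Kuratowski-Mazurkiewicz lemma, which in turn rests on Sperner's lemma or Brouwer's theorem.

We go from Brouwer's theorem to (2) directly. Given finitely many points $y\in C$, we move $x$ toward each of them, with a weight that measures the failure of $f(x)(y-x)\succcurlyeq0$. At a fixed point all the weights vanish, and compactness finishes the proof. The KKM lemma, Fan's theorem, and the verification of the KKM property all drop out, and no lemma of [2] is used.

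The ingredients have the following sources. The mapping is the one from Nash's proof of the existence of equilibria [6], with the gain of a pure strategy replaced by a distance to the positive cone. That distance also appears in Uderzo's merit function for strong vector equilibrium problems [7]. Brouwer's theorem was combined with partitions of unity by Browder [8], and it was applied by Fang and Huang [9] to vector variational inequalities with a weaker notion of solution than (2). Our final compactness step is the usual one, as in [5]. The observation that nonzero negative vectors cannot cancel is also the last step of the KKM verification in [2]. Our contribution is to combine these ideas into a direct proof.

Section 2 collects the facts that we use. Section 3 contains the theorem, its proof, and two corollaries. Section 4 recovers Brouwer's theorem from the result, which explains why some such topological input is needed.

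## 2. Preliminaries

A Banach lattice $(U;\succcurlyeq)$ is a real Banach space and vector lattice in which $|u|\preccurlyeq|v|$ implies $\|u\|\le\|v\|$. Write $U^+=\{u\in U:u\succcurlyeq0\}$ and $u^-=(-u)\vee0$. We need only two elementary properties of the order.

**(P1)** *The cone $U^+$ is closed.* Indeed, if $u_n\succcurlyeq0$ and $u_n\to u$, then $0\preccurlyeq u^-\preccurlyeq|u_n-u|$ for all $n$, so $u^-=0$.

**(P2)** *If finitely many vectors $u_i\preccurlyeq0$ have sum $0$, then all of them are $0$.* Indeed, $u_j=-\sum_{i\ne j}u_i\succcurlyeq0$ for each $j$.

The only nonelementary result that we quote is the following.

**Theorem 1** (Brouwer [10]). *Every continuous self-mapping of a nonempty compact convex subset of a finite-dimensional normed space has a fixed point.*

In particular, Theorem 1 applies to the convex hull $\operatorname{co}F$ of any nonempty finite subset $F$ of a normed space.

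## 3. The Solvability of Ordered Variational Inequalities

The next two definitions are due to Li and Wen [2]. In both, $X$ and $U$ are Banach lattices, $C\subseteq X$ is nonempty and convex, and $f:C\to L(X,U)$. The symbol $\succcurlyeq$ always refers to the order of $U$.

*Definition 2.* The problem $\mathrm{VOI}(C,f)$ is *solvable* if some $x^*\in C$ satisfies (2).

*Definition 3.* The mapping $f$ is *linearly order comparable* if, for all $x,y\in C$ and $0<t<1$, the operator $f(ty+(1-t)x)$ sends $x$ and $y$ to comparable elements of $U$. Equivalently,

$$f(ty+(1-t)x)(y-x)\in U^+\cup(-U^+). \tag{3}$$

**Theorem 4** (Li and Wen [2, Theorem 10]). *Suppose that $X$ and $U$ are Banach lattices, that $C\subseteq X$ is nonempty, closed, and convex, and that $f:C\to L(X,U)$ is continuous and linearly order comparable. Suppose also that, for some $y_0\in C$, the set*

$$\{x\in C: f(x)(y_0-x)\succcurlyeq0\} \tag{4}$$

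*is compact. Then $\mathrm{VOI}(C,f)$ is solvable.*

*Remark 5.* Continuity refers to the operator norm. This is the second of the two conditions in [2, Remark 11]. The first holds automatically, because each $f(y)$ is a bounded operator.

*Proof of Theorem 4.* For $x,y\in C$, put

$$w_y(x)=\operatorname{dist}\big(f(x)(y-x),\,U^+\big). \tag{5}$$

Each $w_y:C\to[0,\infty)$ is continuous, since $f$, the bounded bilinear evaluation $L(X,U)\times X\to U$, and the distance function are continuous. By (P1), $w_y(x)=0$ exactly when $f(x)(y-x)\succcurlyeq0$. We therefore seek a common zero of the functions $w_y$.

Letting $t\downarrow0$ in (3) and using (P1), we get $f(x)(y-x)\in U^+\cup(-U^+)$. If $w_y(x)>0$, this vector lies outside $U^+$, so it is a nonzero element of $-U^+$. Hence, for all $x,y\in C$,

$$w_y(x)\,f(x)(y-x)\preccurlyeq0,\quad\text{with equality only if } w_y(x)=0. \tag{6}$$

Let $F\subseteq C$ be finite and nonempty. The convex combination

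$$g(x)=\frac{x+\sum_{y\in F}w_y(x)\,y}{1+\sum_{y\in F}w_y(x)} \tag{7}$$

defines a continuous self-mapping of $\operatorname{co}F\subseteq C$. By Theorem 1, it has a fixed point $x$. Clearing the denominator in $g(x)=x$ gives $\sum_{y\in F}w_y(x)(y-x)=0$, and applying the linear operator $f(x)$ gives

$$\sum_{y\in F}w_y(x)\,f(x)(y-x)=0. \tag{8}$$

By (6) and (P2), $w_y(x)=0$ for every $y\in F$.

Thus the closed subsets $w_y^{-1}(0)$, $y\in C$, of $C$ have the finite intersection property. One of them is the compact set (4), so they have a common point $x^*$. This point satisfies (2). $\square$

The argument did not use completeness, the order of $X$, or the closedness of $C$. The lattice structure of $U$ entered only through (P1) and (P2). We therefore obtain a little more, with Definitions 2 and 3 read in the wider setting.

**Corollary 6.** *Let $X$ and $U$ be real normed spaces, with $U$ ordered by a closed convex cone $U^+$ such that $U^+\cap(-U^+)=\{0\}$. Let $C\subseteq X$ be nonempty and convex, and let $f:C\to L(X,U)$ be linearly order comparable. If $x\mapsto f(x)(y-x)$ is continuous on $C$ for each $y\in C$, and (4) is compact for some $y_0\in C$, then $\mathrm{VOI}(C,f)$ is solvable.*

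*Proof.* Properties (P1) and (P2) hold, and each $w_y$ is continuous. The passage to the limit in (3) is still valid: with $x_t=ty+(1-t)x$, we have

$$f(x_t)(y-x)=(1-t)^{-1}f(x_t)(y-x_t)\longrightarrow f(x)(y-x)\quad\text{as } t\downarrow0. \tag{9}$$

The rest of the proof of Theorem 4 is unchanged. $\square$

The result on ordered complementarity problems in [2, Corollary 15] follows by the standard substitutions.

**Corollary 7.** *Under the hypotheses of Theorem 4, suppose that $C$ is a cone. Then some $x^*\in C$ satisfies $f(x^*)(x^*)=0$ and $f(x^*)(z)\succcurlyeq0$ for all $z\in C$.*

*Proof.* Let $x^*$ satisfy (2). Taking $y=x^*+z$ gives $f(x^*)(z)\succcurlyeq0$ for every $z\in C$, including $z=x^*$. Taking $y=0$ gives $f(x^*)(x^*)\preccurlyeq0$. $\square$

## 4. An Application

We close with a well-known deduction (see, e.g., [11, Proposition 4.1]). It shows that any proof of Theorem 4 also proves Brouwer's theorem, so the one result that we quoted is already implicit in the finite-dimensional scalar case.

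*Example 8.* Let $C\subseteq\mathbb R^n$ be nonempty, compact, and convex, and let $h:C\to C$ be continuous. Take $X=\mathbb R^n$ with the coordinate order, $U=\mathbb R$, and $f(x)(v)=\langle x-h(x),v\rangle$. The mapping $f$ is continuous, and it is linearly order comparable because $\mathbb R$ is totally ordered. Every set of the form (4) is closed in $C$, hence compact. Theorem 4 provides a solution $x^*$, and the choice $y=h(x^*)$ in (2) gives

$$-\|x^*-h(x^*)\|^2\ge0. \tag{10}$$

Therefore $h(x^*)=x^*$.
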